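# Flow Duality in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Known argmax dualities between continuous and discrete generative models spend one real coordinate on each of the $V$ tokens. We determine how many coordinates flow duality needs when tokens are decoded by affine scores. With an unrestricted source, the answer is exactly $\lceil\log_2V\rceil$. If the source has a density that is positive on an open set with at most $r\le V$ connected components and zero elsewhere, the answer lies between $\max\{V-r,\log_2V\}$ and $V-r+O(\log 2r)$. One-hot encoding is therefore optimal up to one coordinate for Gaussian, uniform and exponential sources. A suitable multimodal density, however, gives exact duality in dimension $O(\log V)$. The construction uses unit embeddings and nearest-neighbor decoding, and it realizes any discrete schedule with a positive continuous derivative. A logarithmic lower bound persists under any fixed total variation error below $1/2$.

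## 1 Introduction

Continuous models of categorical data place each token at a point of Euclidean space and recover tokens by rounding. One-hot encodings require $LV$ coordinates for a sequence of length $L$, which is expensive for language (Lee et al., 2026; Davis et al., 2026). Learned embeddings (Dieleman et al., 2022) and binary codes (Chen et al., 2023) are much smaller.

One-hot encodings have an exact link with discrete models. Sahoo et al. (2025) showed that the argmax of a one-hot Gaussian diffusion has the marginals of a uniform-state discrete diffusion. Chen et al. (2026) gave a masked counterpart with $V+1$ coordinates. Haxholli (2026) proved a duality for flows. For symmetric sources, the decoded interpolant shows only its initial token and its target, and the probability of having switched is the same for all pairs of distinct tokens. All these results use at least $V$ coordinates per position. How far can this number be reduced without losing the duality?

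We answer this question up to an additive $O(\log V)$ term, and the answer depends on the connectivity of the source. A source with connected support needs $V-1$ dimensions, whatever the embeddings and affine scores are. Each additional component saves at most one dimension. This rate of saving can be achieved until the dimension is logarithmic, and no source goes below $\log_2V$.

The main difficulty is to construct a source that has a density. Conditional on the initial token, $V-1$ different linear functionals of the source must have exactly the same law, although there are only $O(\log V)$ coordinates. We arrange this with a spherical code whose normalized differences, seen from any one codeword, lie on an ellipsoid. The logarithmic lower bound adapts the packing argument of Danzer and Grünbaum (1962).

Section 2 sets up duality for general embeddings. Section 3 states the supporting lemmas and the dimension theorem, and applies them to specific coefficients. The appendices contain the proofs.

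## 2 Background and Notation

### 2.1 Discrete and Continuous Convex Interpolants

Fix a vocabulary $[V]$ with $V\ge2$. We work at one position and return to sequences in Theorem 3.4(iv). In discrete flow matching (Campbell et al., 2024; Gat et al., 2024), the conditional path from token $a$ to token $b$ is

$$
(1-k_t)\,\delta_a+k_t\,\delta_b. \tag{1}
$$

Write $c_t=t/(1-t)$ and $k_t=K(c_t)$. We call $K$ the *profile*. It is assumed continuous and nondecreasing, with $K(0)=0$ and $\lim_{c\to\infty}K(c)=K(\infty)=1$. A profile is *regular* if it has a positive continuous derivative $\kappa$ on $(0,\infty)$.

The continuous convex interpolant (Lipman et al., 2023) joins a source sample $Z_0$ to a target $Z_1$ through $(1-t)Z_0+tZ_1$. Other continuous schedules only reparameterize time.

### 2.2 Duality for General Embeddings

A *representation in dimension $d$* consists of embeddings $e_1,\dots,e_V\in\mathbb R^d$, affine scores $\ell_1,\dots,\ell_V:\mathbb R^d\to\mathbb R$, and a source law $\mu$. The decoder is

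$$
\operatorname{dec}(z)=\arg\max_j\ell_j(z),
$$

with ties resolved by the smallest index. This covers nearest-neighbor rounding and linear softmax heads, with or without biases or weight tying.

We require $\ell_b(e_b)>\ell_j(e_b)$ for $j\ne b$. For $Z_0\sim\mu$, we require that the largest score is almost surely unique and that $X_0=\operatorname{dec}(Z_0)$ is uniform. Set

$$
X_t^b=\operatorname{dec}\big((1-t)Z_0+te_b\big).
$$

Because the scores are affine, for $t<1$ we have

$$
X_t^b=\arg\max_j\big(\ell_j(Z_0)+c_t\,\ell_j(e_b)\big). \tag{2}
$$

The representation is *$\varepsilon$-dual with profile $K$* if, for all $a,b,t$, the law of $X_t^b$ given $X_0=a$ is within total variation distance $\varepsilon$ of (1). It is *exactly dual* if $\varepsilon=0$. Theorem 3.4 of Haxholli (2026) gives exact duality for $d=V$, one-hot embeddings, coordinate scores, and permutation-invariant sources with atomless coordinate gaps.

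### 2.3 Pieces of a Source

A source has *at most $r$ pieces* if there is an open set $U$ with at most $r$ connected components such that $\mu$ has a Lebesgue density that is positive almost everywhere on $U$ and zero outside $U$. Every log-concave density has one piece. This includes the Gaussian, bounded uniform and centered negative-exponential sources.

### 2.4 Notation summary

| Symbol | Meaning |
|---|---|
| $e_j,\ \ell_j$ | embedding and affine score of token $j$ |
| $X_t^b$ | decoded interpolant with target $b$ |
| $K,\ \kappa$ | profile and its derivative |
| $m(a,b)$ | margin $1-\langle e_a,e_b\rangle$ between unit embeddings |
| $d_K(V)$ | least dimension of an exactly dual representation with profile $K$ |
| $d_K(V,r)$ | the same minimum over sources with at most $r$ pieces |

## 3 Dimension

We establish two obstructions to low-dimensional duality and a construction that nearly meets both. The lemmas and the theorem are proved in Appendix A, using a source constructed in Appendix B.

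### 3.1 The Dimension Needed for Duality with Convex Interpolants

The first obstruction holds for every source. It uses only that decoded paths tend to be at their initial token at one time and at their target at a later time.

**Lemma 3.1 (Packing bound).** *Suppose a representation in dimension $d$ is $\varepsilon$-dual with profile $K$. If $0<c_1<c_2<\infty$ and $K(c_2)-K(c_1)>2\varepsilon$, then*

$$
V\le(1+c_2/c_1)^d.
$$

*In particular, exact duality implies $V\le2^d$.*

The proof packs a polytope with small copies of itself, as Danzer and Grünbaum (1962) did for antipodal sets. Swanepoel (2007) uses a bound of the same form for nearly equidistant sets in normed spaces.

The second obstruction arises when the source straddles the boundary between two decoding cells. The hyperplane containing that boundary must then contain every other embedding.

**Lemma 3.2 (Connectivity bound).** *If an exactly dual representation in dimension $d$ has a source with at most $r$ pieces, then $d\ge V-r$.*

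For the construction, take unit embeddings and scores $\ell_j(z)=\langle e_j,z\rangle$. Given $X_0=a$, the target $b$ overtakes $a$ when $c_t$ reaches

$$
T_b=\frac{\langle e_a-e_b,Z_0\rangle}{m(a,b)}. \tag{3}
$$

Exact duality requires all these switching times to have distribution function $K$. If $Z_0$ has a density and finite second moments, equality of their variances already forces the vectors $(e_a-e_b)/m(a,b)$, $b\ne a$, onto a centered ellipsoid.

An ellipsoid has only $O(d^2)$ parameters, while we need it to contain exponentially many of these vectors. The ellipsoid must also depend on $a$. Otherwise $m$ would be a matrix of Euclidean distances between distinct points. Such a matrix is nonsingular (Schoenberg, 1937), whereas $m$ has rank at most $d+1$. The next lemma shows that the constraints can nevertheless be met.

**Lemma 3.3 (Ellipsoidal code).** *Let $r\ge1$, $n=\lceil18\ln(2r)\rceil$ and $N=4n-2$. There are unit vectors $e_1,\dots,e_r\in\mathbb R^N$ and invertible matrices $S_1,\dots,S_r$ such that, for all $a\ne b$,*

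$$
|\langle e_a,e_b\rangle|<\tfrac13,
\qquad
\|S_a(e_a-e_b)\|=m(a,b). \tag{4}
$$

Together, these lemmas lead to the main result.

**Theorem 3.4 (Dimension of flow duality).** *Let $V\ge2$.*

*(i) For every profile $K$, we have $d_K(V)=\lceil\log_2V\rceil$.*

*(ii) For every regular profile $K$ and every $1\le r\le V$,*

$$
\max\{V-r,\ \lceil\log_2V\rceil\}
\ \le\ d_K(V,r)\ \le\
V-r+4\lceil18\ln(2r)\rceil-1.
$$

*The upper bound holds with unit embeddings and nearest-neighbor decoding. In particular, the least dimension for a source with a density is $\Theta(\log V)$.*

*(iii) For every regular profile $K$, we have $d_K(V,1)=V-1$.*

*(iv) Use any exactly dual representation at each of $L$ positions, with source $\mu^{\otimes L}$. Let the target sequence $X_1$ be conditionally independent of $Z_0$ given $X_0$. Then $X_0$ is uniform on $[V]^L$, and the position-wise decoded interpolant satisfies*

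$$
p_{t|0,1}(x\mid x_0,x_1)
=\prod_{i=1}^L\Big[(1-k_t)\delta_{x_0^i}(x^i)+k_t\delta_{x_1^i}(x^i)\Big]
$$

*for every pair $(x_0,x_1)$ of positive probability.*

The coupling in (iv) is the lifted coupling of Haxholli (2026) and includes independent endpoints. Thus the entire conditional path of the one-hot duality is reproduced with $O(L\log V)$ coordinates.

**Remark 3.5 (Role of the density).** Part (i) is attained by the binary encoding of Chen et al. (2023) with a source supported on finitely many rays. Such a singular source can disclose the target through the continuous state at arbitrarily small times. A density prevents this. With independent endpoints, continuity of translation in $L^1$ shows that the laws of the interpolant under different targets merge in total variation as $t\to0$.

**Remark 3.6 (Approximate duality).** For fixed $K$ and $\varepsilon<1/2$, Lemma 3.1 gives $d=\Omega(\log V)$. For example, $k_t=t$ and $\varepsilon<1/6$ give $V\le5^d$, by taking $c_1=1/2$ and $c_2=2$. Lemma 3.2, in contrast, needs exactness. Mix an exactly dual source with weight $\varepsilon$ of an everywhere positive density that gives equal mass to the decoding cells. The result has one piece and is $\varepsilon$-dual.

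**Remark 3.7 (Gaussian sources with nonlinear decoders).** For a nondegenerate Gaussian source and $K'(0)>0$, exact duality forces $d\ge V-1$ with any measurable decoder. Indeed, averaging (1) over $a$ gives

$$
\mathbb P(X_t^b=j)=(1-k_t)/V+k_t\delta_b(j).
$$

The left side integrates a Gaussian density over a fixed set. Differentiating under the integral shows that its derivative at $t=0$ is affine in $e_b$. Hence $\delta_b(j)$ is an affine function of $e_b$ for each $j$, and the embeddings are affinely independent.

### 3.2 Dimension for the known coefficients

Theorem 3.4 allows the coefficient induced by one source to be reproduced by another. We apply it to the coefficients derived by Haxholli (2026).

**Gaussian coefficient.** Its profile has derivative $V\int\varphi(x)\Phi(x)^{V-2}\varphi(x-c)\,dx$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. It is therefore regular.

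**Negative-exponential and linear coefficients.** The profiles $1-e^{-\beta c}$ and $c/(1+c)$ are regular. The second gives $k_t=t$.

**Bounded uniform coefficient.** Its profile has a continuous derivative that vanishes beyond the width of the interval. Positivity is used in Appendix B only to count pieces. This coefficient is therefore also realized by a density in dimension $4\lceil18\ln(2V)\rceil-1$.

For a regular profile and the GPT-2 vocabulary size $V=50{,}257$, the bounds are as follows.

| Setting | Coordinates per position |
|---|---|
| One-hot encoding | $50{,}257$ |
| Best representation with a one-piece source | exactly $50{,}256$ |
| Best representation with a source density | between $16$ and $831$ |
| Best representation with an unrestricted source | exactly $16$ |

## 4 Conclusion

Exact flow duality holds with a source density in dimension $O(\log V)$, and no affine readout improves this order. For the usual connected sources, one-hot encoding wastes only one coordinate. Between these cases, the optimal dimension is $V-r+O(\log V)$, where $r$ is the permitted number of pieces.

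Like the duality they extend, these results concern interpolants rather than trajectories of a learned ODE. The constructed source is multimodal and anisotropic, and we make no claim about how easily a model trains with it. The best constant in front of $\log V$ for densities remains undetermined, as does the dimension needed for approximate duality with a Gaussian source.

## A Dimension Proofs

### A.1 Proof of Lemma 3.1

Put $\Lambda=c_2/c_1$. Fix $a\ne j$ and let $f=\ell_a-\ell_j$, so that $f(e_j)<0<f(e_a)$.

Let $b$ be any token, and condition on $X_0=a$. The path toward $b$ decodes to $a$ when $c_t=c_1$ with probability at least $1-K(c_1)-\varepsilon$. The path toward $j$ decodes to $j$ when $c_t=c_2$ with probability at least $K(c_2)-\varepsilon$. Both events are determined by $Z_0$, and their probabilities sum to more than one. Some source point $z$ therefore lies in both. By (2),

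$$
f(z)+c_1f(e_b)\ \ge\ 0\ \ge\ f(z)+c_2f(e_j).
$$

Thus $f(e_b)\ge\Lambda f(e_j)$. Exchanging $a$ and $j$ gives $f(e_b)\le\Lambda f(e_a)$. Since $b$ was arbitrary,

$$
\Lambda f(e_j)\le f\le\Lambda f(e_a)
\quad\text{on }P=\operatorname{conv}\{e_1,\dots,e_V\}.
$$

Define $P_a=(\Lambda e_a+P)/(1+\Lambda)$, which is contained in $P$. For $x\in P_a$ and $y\in P_j$,

$$
f(x)\ \ge\ \frac{\Lambda\,(f(e_a)+f(e_j))}{1+\Lambda}\ \ge\ f(y).
$$

As $f$ is nonconstant on $P$, the sets $P_a$ and $P_j$ have disjoint interiors in the affine hull of $P$. Comparing volumes in that hull gives $V\le(1+\Lambda)^{\dim P}\le(1+\Lambda)^d$.

Now let $\varepsilon=0$. For every $\Lambda>1$, the sequence $K(\Lambda^i)$, $i\in\mathbb Z$, increases strictly at some step. Hence $V\le(1+\Lambda)^d$. Letting $\Lambda\downarrow1$ completes the proof. ∎

### A.2 Proof of Lemma 3.2

Let $U$ be as in Section 2.3. Let $C_a$ be the open set on which $\ell_a$ is the unique largest score. For $t<1$, consider the points $z\in U\cap C_a$ for which some score strictly exceeds both $\ell_a$ and $\ell_b$ at $z_t=(1-t)z+te_b$. They form an open set, which has Lebesgue measure zero by exact duality. The set is therefore empty, so for all $j$,

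$$
\ell_j(z_t)\le\max\{\ell_a(z_t),\ell_b(z_t)\}
\qquad\text{for }z\in\overline{U\cap C_a}. \tag{5}
$$

**The adjacency graph.** For distinct $a,j,b$, the hyperplanes $\{\ell_a=\ell_b\}$ and $\{\ell_j=\ell_b\}$ are different. Otherwise $\ell_a-\ell_b$ and $\ell_j-\ell_b$ would be proportional. One of the three scores would then be a convex combination of the other two, and it could not be the strict maximum at its own embedding.

Triple ties thus lie in finitely many affine subspaces of codimension at least two. Deleting such subspaces does not disconnect a connected open set. The set $U'$ obtained from $U$ by deleting all triple ties therefore has at most $r$ components.

Join $a$ and $j$ by an edge if they are the two maximizers at some point of $U'$. For each component of this graph, take the points of $U'$ with a maximizer in that component. These sets are relatively closed and disjoint, and they cover $U'$. Each is nonempty because $X_0$ is uniform. Hence the graph has at most $r$ components, and it has a spanning forest with at least $V-r$ edges.

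**The constraint from one edge.** Suppose $z\in U'$ witnesses the edge $aj$. Moving $z$ slightly toward $e_a$ puts it in $U\cap C_a$, so (5) applies at $z$. Let $b\notin\{a,j\}$. For small $t>0$ we have $\ell_b(z_t)<\ell_a(z_t)$, and (5) gives $\ell_j(z_t)\le\ell_a(z_t)$. Since $\ell_j(z)=\ell_a(z)$, this means $\ell_j(e_b)\le\ell_a(e_b)$. The reverse inequality follows by symmetry. Thus $f_{aj}=\ell_a-\ell_j$ satisfies

$$
f_{aj}(e_a)>0,\qquad f_{aj}(e_j)<0,\qquad f_{aj}(e_b)=0\quad(b\ne a,j). \tag{6}
$$

**Independence.** We show that the gradients of the $f_{aj}$, over the forest edges, are linearly independent. Suppose $\sum\alpha_{aj}f_{aj}$ is a constant $\gamma$. By propagating from a root in each tree, choose positive weights $w_b$ such that

$$
w_af_{aj}(e_a)+w_jf_{aj}(e_j)=0
$$

on every forest edge. Evaluate the constant function at each $e_b$ and sum with these weights. By (6), this gives $\gamma\sum_bw_b=0$, so $\gamma=0$.

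If some coefficient is nonzero, the edges with nonzero coefficients form a forest with a leaf $b$. Exactly one term of the sum is then nonzero at $e_b$, a contradiction. There are therefore at least $V-r$ independent vectors in $\mathbb R^d$. ∎

### A.3 Proof of Lemma 3.3

We add to the squared margin a quadratic form that vanishes on the relevant differences of codewords and makes the sum positive definite. This device is familiar from Finsler's lemma and sum-of-squares certificates.

Let $G$ be the group of $2^n$-th roots of unity. For $u\in G$, define

$$
F(u)=\Big((u^{2^i})_{0\le i<n},\ (u^{2^i+1})_{1\le i<n}\Big)\in\mathbb C^{2n-1}\cong\mathbb R^N.
$$

Write a general vector as $v=((v_i),(v_i'))$. For $\lambda\ge0$, put

$$
\langle v,w\rangle_\lambda
=\frac{\operatorname{Re}\big(\sum_{i=0}^{n-1}v_i\overline{w_i}+\lambda\sum_{i=1}^{n-1}v_i'\overline{w_i'}\big)}{n+\lambda(n-1)}.
$$

For $\lambda>0$ this is an inner product in which every $F(u)$ is a unit vector.

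**A vanishing quadratic form.** With the convention $v_n=0$, define the real-linear maps

$$
g_i=2\operatorname{Re}v_i,\qquad
p_i=2\operatorname{Im}v_i-\operatorname{Im}v_{i+1},\qquad
q_i=v_0+v_i-v_i'.
$$

Here $0\le i<n$ for $g_i$ and $p_i$, while $1\le i<n$ for $q_i$. Set $g_n=0$. These maps vanish simultaneously only at $v=0$: the $g_i$ determine the real parts of the $v_i$, the $p_i$ determine their imaginary parts by backward induction, and the $q_i$ then determine the $v_i'$.

With $\eta=1/32$, let

$$
B(v)=\sum_{i=1}^{n-1}\big(|q_i|^2-g_0g_i\big)
+\sum_{i=0}^{n-1}\eta^{i+1}\Big(p_i^2+\tfrac14g_{i+1}^2-g_ig_{i+1}\Big).
$$

We claim that

$$
B\big(F(1)-F(u)\big)=0\qquad(u\in G). \tag{7}
$$

At this vector, $g_i=|1-u^{2^i}|^2$ and $q_i=(1-u)(1-u^{2^i})$, so each term of the first sum vanishes. If $\alpha$ is the argument of $u^{2^i}$, then

$$
g_i=2-2\cos\alpha,\qquad g_{i+1}=4\sin^2\alpha,\qquad p_i=-2\sin\alpha\,(1-\cos\alpha).
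$$

These formulas also hold for $i=n-1$, because $u^{2^n}=1$. Consequently,

$$
p_i^2+\tfrac14g_{i+1}^2=4\sin^2\alpha\,\big[(1-\cos\alpha)^2+\sin^2\alpha\big]=g_ig_{i+1},
$$

which proves (7).

**Positive definiteness.** For arbitrary $v$, let $M=\sum_{i=0}^{n-1}g_i=2n\langle F(1),v\rangle_0$. We have

$$
M^2-\sum_{i=1}^{n-1}g_0g_i=\big(M-\tfrac12g_0\big)^2+\tfrac34g_0^2,
\qquad
g_ig_{i+1}\le2g_i^2+\tfrac18g_{i+1}^2.
$$

It follows that

$$
M^2+B(v)\ \ge\
\big(\tfrac34-2\eta\big)g_0^2
+\big(\tfrac18-2\eta\big)\sum_{i=1}^{n-1}\eta^ig_i^2
+\sum_{i=0}^{n-1}\eta^{i+1}p_i^2
+\sum_{i=1}^{n-1}|q_i|^2.
$$

All coefficients on the right are positive. Therefore

$$
Q_\lambda(v)=\langle F(1),v\rangle_\lambda^2+\frac{B(v)}{4n^2}
$$

is positive definite at $\lambda=0$, and hence for all sufficiently small $\lambda>0$. By (7),

$$
Q_\lambda\big(F(1)-F(u)\big)=\big(1-\langle F(1),F(u)\rangle_\lambda\big)^2. \tag{8}
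$$

**Selecting the code.** Let $u$ be uniform on $G$. For $i<n$, conditional on $u^{2^{i+1}}$, the variable $u^{2^i}$ is uniform on two opposite square roots. The variables $\operatorname{Re}u^{2^i}$, in decreasing order of $i$, are thus martingale differences bounded by one. Azuma's inequality gives

$$
\mathbb P\Big(\Big|\sum_{i=0}^{n-1}\operatorname{Re}u^{2^i}\Big|\ge\frac n3\Big)\le2e^{-n/18}\le\frac1r.
$$

Choose $u_1,\dots,u_r$ greedily, as in the Gilbert–Varshamov construction, so that no ratio $u_b/u_a$ with $a\ne b$ lies in this exceptional set. This is possible because the set is invariant under inversion and each choice excludes at most a fraction $1/r$ of $G$. Then $|\langle F(u_a),F(u_b)\rangle_0|<1/3$ for $a\ne b$.

Fix $\lambda>0$ small enough that these inequalities persist and $Q_\lambda$ is positive definite. Use $\langle\cdot,\cdot\rangle_\lambda$ as the Euclidean structure, and set $e_a=F(u_a)$.

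Coordinatewise multiplication by $\overline{F(u_a)}$ is an isometry $O_a$ that sends $e_b$ to $F(u_b/u_a)$. By (8), $Q_\lambda(O_a(e_a-e_b))=m(a,b)^2$. Take $S_a$ to be the positive square root of the matrix of $Q_\lambda\circ O_a$ in an orthonormal basis. ∎

### A.4 Proof of Theorem 3.4

All lower bounds follow from Lemmas 3.1 and 3.2.

(i) Let $d=\lceil\log_2V\rceil$, choose distinct $e_j\in\{-1,1\}^d$, and set $\ell_j(z)=\langle e_j,z\rangle$. Take $Z_0=Re_A$, where $A$ is uniform and $R$ is independent with distribution function $K$. For $c\ne R$, the vector $Re_a+ce_b$ has no zero coordinate. Its sign pattern is $e_a$ if $c<R$ and $e_b$ if $c>R$. That pattern uniquely maximizes the inner product over the cube. Since $R$ has no atoms, (1) follows.

(ii) The upper bound is Proposition B.3.

(iii) Use one-hot embeddings and coordinate scores. Choose $A$ uniformly, set coordinate $A$ of the source to zero, and set the other coordinates to $-T_j$, where the $T_j$ are independent with density $\kappa$. The path toward $b\ne A$ switches directly from $A$ to $b$ at $c_t=T_b$, and the path toward $A$ stays at $A$. Project the source and embeddings orthogonally onto the sum-zero hyperplane. No comparison between scores changes. The gaps $T_j$ are linear coordinates on each projected cell, so the projected source has a density that is positive almost everywhere in dimension $V-1$.

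(iv) The argument of Haxholli (2026, Lemma 3.3) applies. The coordinates of $X_0$ are independent and uniform. The event $X_0=x_0$ is a product event, so the source blocks remain independent given it. Further conditioning on $X_1=x_1$ does not change their law. Each decoded position then depends only on its own block and has law (1). ∎

## B Source construction

### B.1 Direct switching

**Lemma B.1.** *Let the $e_j$ be distinct unit vectors, with $\ell_j(z)=\langle e_j,z\rangle$. Fix $a$ and $z$, and put $T_j=\langle e_a-e_j,z\rangle/m(a,j)$ for $j\ne a$. Suppose all $T_j$ are positive and*

$$
m(a,j)\,T_j>\big(m(a,b)-m(j,b)\big)T_b
\qquad\text{whenever }a,j,b\text{ are distinct}. \tag{9}
$$

*For $b\ne a$, the unique maximizer at $z+ce_b$ is $a$ if $0\le c<T_b$, and $b$ if $c>T_b$. The unique maximizer at $z+ce_a$ is $a$ for every $c\ge0$.*

*Proof.* At $z+ce_b$, the score of $j\ne a$ minus the score of $a$ is

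$$
s_j(c)=-m(a,j)T_j+c\big(m(a,b)-m(j,b)\big).
$$

If $b=a$, this is always negative. Otherwise $s_b(c)=m(a,b)(c-T_b)$. For a third token $j$, the affine function $s_j$ is negative at $0$ and, by (9), at $T_b$. Its slope is smaller than that of $s_b$. Hence $s_j<0$ on $[0,T_b]$ and $s_j<s_b$ afterward. ∎

### B.2 Matching the profile

**Lemma B.2.** *Let $\kappa$ be a continuous probability density on $(0,\infty)$, and let $0<\delta<1$. Let $\xi$ be uniform on the open unit ball of a Euclidean space of dimension at least two. There is a countably valued random pair $(R,\rho)$, independent of $\xi$, with $0<\rho\le\delta R$, such that $R+\rho\langle\theta,\xi\rangle$ has density $\kappa$ for every unit vector $\theta$.*

*If $\kappa$ is positive, the pair can be chosen to take the value $(x,\delta x)$ with positive probability for every positive rational $x$.*

*Proof.* The density $\psi$ of $\langle\theta,\xi\rangle$ is continuous, supported on $[-1,1]$, and independent of $\theta$. We must write $\kappa$ as a countable mixture of the densities $\psi_{R,\rho}(x)=\rho^{-1}\psi((x-R)/\rho)$.

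If $\kappa$ is positive, first enumerate the positive rationals as $x_1,x_2,\dots$. By compactness of the supports, choose $\pi_i>0$ with $\pi_i\psi_{x_i,\delta x_i}\le2^{-i-1}\kappa$. Subtract these terms from $\kappa$. Their sum converges locally uniformly, so the remainder is continuous and nonnegative. If $\kappa$ has zeros, omit this step.

Now let $f$ be any continuous nonnegative remainder with positive integral. A sufficiently fine lower Riemann sum on a large compact subinterval of $(0,\infty)$ gives finitely many intervals $[R_i-\rho_i,R_i+\rho_i]$ with disjoint interiors and $\rho_i\le\delta R_i$. We may arrange that the minima $h_i$ of $f$ on them are positive and satisfy $\sum_i2\rho_ih_i\ge\frac12\int f$. Subtract

$$
\sum_i\frac{h_i\rho_i}{\|\psi\|_\infty}\,\psi_{R_i,\rho_i}.
$$

The new remainder is continuous and nonnegative, and at least a fraction $1/(4\|\psi\|_\infty)$ of the mass has been removed. Under iteration the remaining mass tends to zero. The coefficients of all subtracted terms define the law of $(R,\rho)$. ∎

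### B.3 Assembling the source

**Proposition B.3.** *Let $K$ have a continuous derivative $\kappa$ on $(0,\infty)$, and let $1\le r\le V$. There is an exactly dual representation with profile $K$ in dimension $V-r+4\lceil18\ln(2r)\rceil-1$, with unit embeddings, nearest-neighbor decoding, and a source density. If $K$ is regular, the source has at most $r$ pieces.*

*Proof.* Give $r-1$ tokens, called *code tokens*, embeddings in $\mathbb R^N$ from Lemma 3.3. Let $H$ be the set of the other $V-r+1$ tokens, and give them the standard basis vectors of $\mathbb R^H$. Work in the orthogonal sum $\mathbb R^N\oplus\mathbb R^H$, which has the stated dimension. The scores $\langle e_j,\cdot\rangle$ implement nearest-neighbor decoding.

Let $\gamma=\max_{a\ne b}|\langle e_a,e_b\rangle|<1/3$. Choose $\delta\in(0,1)$ such that

$$
(1-\delta)(1-\gamma)>2\gamma(1+\delta).
$$

For distinct $a,j,b$, we have $m(a,j)\ge1-\gamma$ and $m(a,b)-m(j,b)\le2\gamma$. Therefore (9) holds for a triple whenever, for some $R>0$,

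$$
T_j,\,T_b\in[(1-\delta)R,\ (1+\delta)R]. \tag{10}
$$

For each token $a$, we construct an absolutely continuous law $\mu_a$ under which every switching time (3) has density $\kappa$ and (9) holds. By Lemma B.1, $\mu_a$ is then concentrated on the open decoding cell of $a$, and $\mu=V^{-1}\sum_a\mu_a$ is exactly dual with profile $K$.

**Code tokens.** Extend $S_a$ to the whole space by setting $S_a(e_a-e_j)=e_j$ for $j\in H$. The extension is block triangular and invertible. Since $m(a,j)=1$ for $j\in H$, the vector

$$
\theta_b=S_a(e_a-e_b)/m(a,b)
$$

has unit length for every $b\ne a$. Take $(R,\rho,\xi)$ from Lemma B.2 in the whole space, and let $\mu_a$ be the law of

$$
Z_0=Re_a+\rho S_a^{\mathsf T}\xi.
$$

Then $T_b=R+\rho\langle\theta_b,\xi\rangle$ has density $\kappa$, and (10) always holds.

The law $\mu_a$ has a density that is positive exactly on a countable union $U_a$ of open ellipsoids centered on the ray $\{xe_a:x>0\}$. Suppose $K$ is regular. For every positive rational $x$, one of these ellipsoids contains the open ball of radius $\sigma\delta x$ about $xe_a$, where $\sigma>0$ is the least singular value of $S_a$. Thus $U_a$ contains the entire ray. Every ellipsoid meets that ray, so $U_a$ is connected.

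**Tokens in $H$.** Take $(R,\rho,\xi)$ from Lemma B.2 in $\mathbb R^N\times\mathbb R$, using the same law for all $a\in H$. Set

$$
(z,h)=(0,R)+\rho\,\xi/\sqrt2.
$$

Independently draw i.i.d. variables $T_j$ with density $\kappa$ for $j\in H\setminus\{a\}$. Put $y_a=h$ and $y_j=h-T_j$, and let $\mu_a$ be the law of $Z_0=(z,y)$.

For $j\in H\setminus\{a\}$, the switching time (3) is the variable $T_j$ just drawn. For a code token $b$, it is

$$
T_b=h-\langle e_b,z\rangle=R+\rho\,\Big\langle\frac{(-e_b,1)}{\sqrt2},\xi\Big\rangle,
$$

which also has density $\kappa$. If $j$ and $b$ are both code tokens, (10) holds. If either belongs to $H$, then $m(a,b)=m(j,b)=1$, and the right side of (9) is zero. Hence (9) holds in all cases.

Let $g$ be the density of $(z,h)$, and extend $\kappa$ by zero to $(-\infty,0]$. The density of $\mu_a$ is

$$
g(z,y_a)\prod_{j\in H\setminus\{a\}}\kappa(y_a-y_j).
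$$

Suppose $K$ is regular. By the same ray argument, $g$ is positive exactly on a connected open set $W$. The sum of the densities of $\mu_a$ over $a\in H$ is positive almost everywhere on

$$
U_H=\{(z,y):(z,\max_jy_j)\in W\}
$$

and is zero elsewhere. The map $(z,y)\mapsto\big((z,\max_jy_j),\ y\bmod\mathbb R\mathbf 1\big)$ is a homeomorphism from $U_H$ onto $W\times(\mathbb R^H/\mathbb R\mathbf 1)$. Thus the open set $U_H$ is connected.

The density of $\mu$ is therefore positive almost everywhere on the union of $U_H$ and the $r-1$ sets $U_a$, and zero outside it. This union has at most $r$ components. ∎
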